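# Optimality Conditions for Convex Functionals of Several Distributions Under Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex integral functionals of $N$ probability distributions are minimized under the constraint that each distribution lies below a 2-alternating capacity. This model includes density bands as well as contamination, total variation, Prokhorov and $\infty$-Wasserstein neighborhoods. The minimizers are characterized by a measurable subgradient whose sublevel sets all carry the largest probability that the constraints allow. The integrand may be nonsmooth, may take the value $+\infty$, and need only be measurable in the sample point. Necessity is proved under a pointwise finiteness condition, and equivalence under its integrated form. For homogeneous integrands no dominating measure is needed. The result corrects and extends the band conditions of Fauß and Zoubir, and it contains the Huber–Strassen theorem as a case with $N=2$. Counterexamples delimit the assumptions, and applications to sums of divergences and to minimax decisions among several hypotheses are given.

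**Index Terms**—Robust statistics, Choquet capacity, band model, convex integral functional, least favorable distributions, multiple hypotheses.

## I. Introduction

Many questions in robust statistics ask for the distributions that make a divergence smallest, or a Bayes risk largest, when each distribution is only known to lie in an uncertainty set. In both cases one minimizes a functional

$$
I_f(\boldsymbol P)=\int_\Omega f(\omega,p_1(\omega),\dots,p_N(\omega))\,d\mu(\omega), \tag{1}
$$

where $f$ is convex in the densities.

Fauß and Zoubir [1, Theorem 1] describe the minimizers of (1) for the density bands $p_n'\le p_n\le p_n''$ of Kassam [2]. Their condition requires constants $c_n$ such that the $n$th density is on its upper bound where the $n$th partial subderivative of $f$ is below $c_n$, and on its lower bound where that subderivative is above $c_n$. Problems of this type underlie current designs of robust procedures for multiple hypotheses [3] and for joint detection and estimation [4].

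This description has three limitations. It applies only to bands, which couple different sample points through just one constraint per density. It needs a common reference measure, which the usual neighborhoods of robust statistics do not have. Finally, it is not correct as stated for nonsmooth $f$; see Section V-A.

All three limitations are removed in this paper. Each band is replaced by a set $\{P:P\le v_n\}$, where $v_n$ is a 2-alternating capacity. The partial subderivatives are replaced by one joint subgradient $\boldsymbol g$, and the threshold rule for an optimal $\boldsymbol Q$ becomes

$$
Q_n(g_n<t)=v_n(g_n<t)\qquad\text{for all } n \text{ and } t .
$$

The difficult direction is necessity. There are infinitely many constraints, $I_f$ need not have a point of continuity, and $\boldsymbol g$ need not be integrable, so the usual multiplier rules do not apply. Without a reference measure, moreover, a single Borel function $\boldsymbol g$ has to serve for uncountably many mutually singular competitors.

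The closest earlier results are as follows. For finitely many integral constraints, multiplier rules go back to Aumann and Perles [5], and Csiszár and Matúš [6] treat one density and strictly convex integrands without a constraint qualification. On finite sample spaces, sublevel set conditions are a standard part of submodular optimization [7]–[9]. The greedy construction behind them extends to measurable spaces [10], [11]. For capacities on general spaces, the basic result is that of Huber and Strassen [12]. It concerns two distributions and weakly compact sets, and it produces a pair that is least favorable for all likelihood ratio tests at once. For $N\ge3$ the minimizers depend on $f$ [3], so that this statement has no literal analogue. Minimax theorems for adversaries of transport type, including $\infty$-Wasserstein balls, are proved in [13], [14] for two classes and in [15], [16] for several. For two arbitrary hypotheses, duality holds after passing to finitely additive measures [17]. The characterization given here, for any $N$, general capacities and measurable convex integrands, appears to be new. Its proof borrows the greedy construction of [7], [10], convex combinations as a substitute for compactness [18], and Kellerer's use of capacitability in marginal problems [19].

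Section II introduces the uncertainty model and Section III the minimization problem. The optimality conditions and a bound on the optimality gap are stated in Section IV. Section V examines the assumptions, Section VI contains examples, and Section VII concludes. The main proofs are given in the appendices.

*Notation:* Vectors are bold. Distributions are upper case and their densities lower case. The symbols $\vee$ and $\wedge$ denote maximum and minimum, $h^\pm=(\pm h)\vee0$, and $Q(h<t)$ abbreviates $Q(\{h<t\})$. By convention, $0\cdot(\pm\infty)=0$, and a sum with a term $-\infty$ equals $-\infty$. *Forward convex combinations* of a sequence $(h^j)$ are elements $a^j\in\operatorname{conv}\{h^j,h^{j+1},\dots\}$. By weak compactness and Mazur's lemma, every bounded sequence in a Hilbert space has forward convex combinations that converge in norm.

## II. The Capacity Uncertainty Model

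Let $(\Omega,\mathcal F)$ be a measurable space. In this paper, a *capacity* is a monotone function $v:\mathcal F\to[0,\infty)$ with $v(\emptyset)=0$ that is continuous along increasing sequences of sets and is 2-alternating, or submodular:

$$
v(A\cup B)+v(A\cap B)\le v(A)+v(B).
$$

Capacities are countably subadditive. If $v(\Omega)=1$, the associated uncertainty set is

$$
\mathcal P(v)=\{P \text{ a probability measure}: P(A)\le v(A)\text{ for all }A\in\mathcal F\}.
$$

A capacity is *dominated* if it vanishes on the null sets of some $\sigma$-finite measure. On a Polish space, it is *regular* if $v(K)=\inf\{v(U):U\supset K\text{ open}\}$ for every compact $K$. The capacities of [12] are continuous along decreasing sequences of closed sets and are therefore regular. Regularity does not require $\mathcal P(v)$ to be weakly compact.

*Bands.* Let $0\le p'\le p''\le\infty$ be $\mu$-densities of measures with $P'(\Omega)\le1\le P''(\Omega)$. The band between them is $\mathcal P(v)$ for

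$$
v(A)=\min\{P''(A),\,1-P'(A^c)\}. \tag{2}
$$

This is a dominated capacity, since it equals $P'(A)+\min\{(P''-P')(A),1-P'(\Omega)\}$.

*Neighborhoods.* Let $R$ be a distribution on $\mathbb R^d$ and let $A^\rho$ be the sum of $A$ and the closed ball of radius $\rho\ge0$. For Borel $A$ this set is analytic, hence $R$-measurable. If $\psi:[0,1]\to[0,1]$ is continuous, concave and nondecreasing with $\psi(1)=1$, then $v(A)=\psi(R(A^\rho))$ for $A\neq\emptyset$ defines a regular capacity. It yields:

- $\varepsilon$-contamination, for $\rho=0$ and $\psi(u)=(1-\varepsilon)u+\varepsilon$;
- total variation and Prokhorov balls, for $\psi(u)=(u+\varepsilon)\wedge1$ with $\rho=0$ and $\rho=\varepsilon$, respectively;
- $\infty$-Wasserstein balls, for $\psi(u)=u$.

For positive radii, none of these capacities is dominated.

## III. Problem Formulation

Let $f:\Omega\times[0,\infty)^N\to(-\infty,\infty]$ be a normal convex integrand. That is, $f(\omega,\cdot)$ is convex and lower semicontinuous, and $\inf_{\boldsymbol x\in O}f(\cdot,\boldsymbol x)$ is measurable for every open $O$. The last requirement holds if $f$ is measurable in $\omega$ and finite on $(0,\infty)^N$ [20, Chapter 14].

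Given capacities $v_1,\dots,v_N$ with $v_n(\Omega)=1$, put $\mathcal P_n=\mathcal P(v_n)$. The problem is

$$
\min\ \{I_f(\boldsymbol P):P_n\in\mathcal P_n,\ n=1,\dots,N\}, \tag{3}
$$

where $I_f=\infty$ if the positive part of the integrand is not integrable. Two settings are considered.

- **Setting D.** The space is arbitrary, and all $v_n$ are dominated by the $\sigma$-finite measure $\mu$ in (1).
- **Setting H.** The space is Polish with its Borel sets, each $v_n$ is regular or dominated, and $f(\omega,s\boldsymbol x)=sf(\omega,\boldsymbol x)$ for $s\ge0$. Here (1) is evaluated with any $\sigma$-finite $\mu$ that dominates $P_1,\dots,P_N$, and its value does not depend on the choice.

Setting D contains the band problem of [1]. Setting H covers $f$-divergences, $f$-dissimilarities and Bayes risks.

In what follows, $\boldsymbol Q$ is a feasible vector for which $I_f(\boldsymbol Q)$ is finite. Let $\boldsymbol q^{n,s}$ be its density vector with the $n$th entry multiplied by $s$. The following finiteness condition is used in a pointwise and in an integrated form.

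**(F)** For every $n$ and almost every $\omega$, there is an $\varepsilon\in(0,1)$, which may depend on $\omega$, with $f(\omega,\boldsymbol q^{n,1\pm\varepsilon}(\omega))<\infty$.

**(F′)** For every $n$, there is an $\varepsilon\in(0,1)$ with $\int f(\omega,\boldsymbol q^{n,1\pm\varepsilon})\,d\mu<\infty$.

Neither condition involves the uncertainty sets. Condition (F) is automatic if $f$ is finite, and more generally if the finiteness of $f(\omega,\boldsymbol x)$ depends only on $\omega$ and on which entries of $\boldsymbol x$ vanish. Condition (F′) implies (F) and is automatic in all examples of Section VI.

Slopes can be infinite where a density vanishes. For $f(\omega,\boldsymbol y)<\infty$, let $\bar\partial f(\omega,\boldsymbol y)$ therefore denote the set of all $\boldsymbol\gamma\in[-\infty,\infty]^N$ such that $\gamma_n$ is finite whenever $y_n>0$ and

$$
f(\omega,\boldsymbol x)\ge f(\omega,\boldsymbol y)+\langle\boldsymbol\gamma,\boldsymbol x-\boldsymbol y\rangle\qquad\text{for all }\boldsymbol x\in[0,\infty)^N. \tag{4}
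$$

Its finite elements are the ordinary subgradients. For homogeneous $f$, the choices $\boldsymbol x=\boldsymbol 0$ and $\boldsymbol x=2\boldsymbol y$ show that (4) is equivalent to

$$
\boldsymbol\gamma\in\bar\partial f(\omega,\boldsymbol 0)\quad\text{and}\quad\langle\boldsymbol\gamma,\boldsymbol y\rangle=f(\omega,\boldsymbol y). \tag{5}
$$

## IV. Optimality Conditions and Optimality Gap

A *certificate* for $\boldsymbol Q$ is a measurable function $\boldsymbol g:\Omega\to[-\infty,\infty]^N$ with the following properties.

**(C1)** $\boldsymbol g(\omega)\in\bar\partial f(\omega,\boldsymbol q(\omega))$ for $\mu$-almost every $\omega$.

**(C2)** $Q_n(g_n<t)=v_n(g_n<t)$ for all $n$ and all $t\in\mathbb R$.

**(C3)** In Setting H only: $\langle\boldsymbol g(\omega),\boldsymbol x\rangle\le f(\omega,\boldsymbol x)$ for *every* $\omega$ and every $\boldsymbol x$.

Condition (C2) makes $g_n$ stochastically smallest under $Q_n$ among all members of $\mathcal P_n$. By (5) and (C3), a certificate in Setting H satisfies (C1) for every $\mu$ that dominates $\boldsymbol Q$.

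**Theorem 1 (Optimality Conditions).** *The following statements hold in both settings.*

*(a) If $\boldsymbol Q$ solves (3) and satisfies (F), then it has a certificate.*

*(b) If $\boldsymbol Q$ has a certificate such that, for each $n$, either $g_n\in L^1(Q_n)$ or $v_n$ is a band capacity (2), then $\boldsymbol Q$ solves (3).*

*(c) If $\boldsymbol Q$ satisfies (F′), then it solves (3) if and only if it has a certificate. In this case every certificate satisfies $g_n\in L^1(Q_n)$ for all $n$.*

Part (a) is proved in Appendices A–D, and parts (b) and (c) in Appendix E. For a band, the continuum of equations in (C2) reduces to a single threshold.

**Corollary 1 (Bands).** *In Setting D, let all $v_n$ be band capacities and let $\boldsymbol Q$ satisfy (F). Then $\boldsymbol Q$ solves (3) if and only if there are a measurable $\boldsymbol g$ satisfying (C1) and constants $c_n\in[-\infty,\infty]$ such that, almost everywhere,*

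$$
q_n=p_n''\ \text{ on }\{g_n<c_n\},\qquad q_n=p_n'\ \text{ on }\{g_n>c_n\}. \tag{6}
$$

*If $f$ is finite on $(0,\infty)^N$, and $p_n''>0$ and $P_n'(\Omega)<1<P_n''(\Omega)$ for all $n$, then $\boldsymbol g$ is finite almost everywhere and all $c_n$ are real.*

Corollary 1 is proved in Appendix E. It is a multiplier rule of the classical type [5] and shows how Theorem 1 contains the band conditions. Where $f$ is differentiable at $\boldsymbol q$, the function $\boldsymbol g$ is the gradient and (6) is the threshold rule of [1, Theorem 1].

The defect in (C2) also bounds how far a candidate is from the optimal value.

**Theorem 2 (Optimality Gap).** *Let $\boldsymbol Q$ be any feasible vector with finite value. Let a measurable $\boldsymbol g$ satisfy (C1), in Setting H also (C3), and let $g_n\in L^1(Q_n)$ for all $n$. Then every feasible $\boldsymbol P$ satisfies*

$$
I_f(\boldsymbol Q)-I_f(\boldsymbol P)\le\sum_{n=1}^Ne_n,\qquad e_n=\int_{\mathbb R}\bigl[v_n(g_n<t)-Q_n(g_n<t)\bigr]dt .
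$$

The proof is also in Appendix E. Under (F′), Theorem 1 shows that the bound can be made zero exactly at the minimizers. For a band, using the first term of (2) for $t<c$ and the second for $t>c$ gives

$$
e_n\le\int(p_n''-q_n)(g_n-c)^-d\mu+\int(q_n-p_n')(g_n-c)^+d\mu
$$

for every real $c$. The right-hand side is the residual of [1, Theorem 2], evaluated at a joint subgradient.

## V. Sharpness of the Assumptions

### A. Partial Subderivatives Do Not Suffice

Take $\Omega=[0,1]$ with Lebesgue measure, two bands $0\le p_n\le2$, and

$$
f(x_1,x_2)=|x_1-x_2|+\tfrac12(x_1^2+x_2^2).
$$

Let $q_1=q_2$ equal $1/2$ on one half of $\Omega$ and $3/2$ on the other. At $(y,y)$ with $y\in\{1/2,3/2\}$, both partial subdifferentials equal $[y-1,y+1]$, which contains $1$. The $n$th partial derivative is below $1$ for $x_n<y$ and above $1$ for $x_n>y$.

Hence the conditions of [1, Theorem 1 and Corollary 1] hold with $c_1=c_2=1$. However, $I_f(\boldsymbol Q)=5/4$, whereas two uniform densities give $1$. This is the familiar failure of coordinatewise optimality for nonsmooth functions [21], and it occurs even though $f$ is strictly convex.

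### B. Condition (F) Cannot Be Omitted in Part (a)

On the same space and with the same band, take $N=1$, $f(x)=-\sqrt{x-1}$ for $x\ge1$, and $f(x)=\infty$ otherwise. The only density with finite value is $q=1$. It is optimal, but $\bar\partial f(1)$ is empty.

### C. Integrability Cannot Be Omitted in Part (b)

Take $\Omega=\{1,2,\dots\}$ with counting measure, cells $J_k=\{k,k+1\}$ and masses $m_k=2^{-\lceil k/2\rceil}$. Assign the cells with odd $k$ to the first distribution and those with even $k$ to the second. Let $v_n(A)$ be the total mass of the cells of distribution $n$ that meet $A$. Put $a_n=(-1)^k/m_k$ on each cell $J_k$ of distribution $n$, put $a_2(1)=0$, and let $f=a_1x_1+a_2x_2$.

Let $\boldsymbol Q^\theta$ place the fraction $\theta\in[0,1]$ of the mass of every cell on its odd point and the rest on its even point. The two terms of the integrand cancel at every $\omega\ge2$, so that $I_f(\boldsymbol Q^\theta)=-\theta$.

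Up to a $v_n$-null set, each sublevel set of $a_n$ is a union of cells of distribution $n$. Hence $\boldsymbol a$ is a certificate for every $\boldsymbol Q^\theta$, although $\boldsymbol Q^0$ is not optimal. The mechanism is the infinite chain of transfers known from overlapping generations models [22].

### D. Regularity Cannot Be Omitted in Setting H

Let $\Omega=\{0,1\}^{\mathbb N}$. For $i=0,1$, let $\mathcal M_i$ be the set of distributions under which the coordinates converge to $i$ in probability. Blackwell [23] proved that no Borel function equals $i$ almost surely under every member of $\mathcal M_i$ for both values of $i$.

Put $v_i(A)=0$ if $A$ is null for all of $\mathcal M_i$, and $v_i(A)=1$ otherwise. These are capacities. Let $f=-(x_0\wedge x_1)$, so that (F′) holds.

Any two distributions $P_i\in\mathcal P(v_i)$, $i=0,1$, are mutually singular. To see this, choose forward convex combinations $a^j$ of the coordinates that converge $(P_0+P_1)$-almost everywhere. By Fatou's lemma, $\{\liminf a^j>0\}$ is $v_0$-null and $\{\limsup a^j<1\}$ is $v_1$-null. The limit therefore equals $i$ almost surely under $P_i$.

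Thus $I_f$ vanishes on the feasible set, and the point masses at the two constant sequences form a minimizer. For a certificate, (5) and (C2) would give $v_i(g_i<0)=0$ for $i=0,1$. By (C3) with $\boldsymbol x=(1,1)$, these two sets would cover $\Omega$. The indicator of $\{g_0<0\}$ would then contradict Blackwell's theorem.

### E. Submodularity Is Necessary

The following converse is in the spirit of those in [7] and [12]. It is proved in Appendix F.

**Proposition 1.** *Let $\mathcal P$ be a nonempty, convex and weakly compact set of densities in $L^1(\mu)$, and put $v(A)=\sup_{P\in\mathcal P}P(A)$. Suppose that, for every bounded measurable $h$, some minimizer over $\mathcal P$ for the integrand $f(\omega,x)=h(\omega)x$ admits a function $g$ satisfying (C1) and (C2). Then $v$ is a capacity and $\mathcal P=\mathcal P(v)$.*

## VI. Examples

All examples are in Setting H. They use a simple observation: if $Q(A)=v(A)$ and $A'\subset A$ has the same $Q$-measure, then $Q(A')=v(A')$. In particular, (C2) is preserved when $g_n$ is increased on a $Q_n$-null set.

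### A. The Huber–Strassen Theorem

Let $N=2$ and $f(\boldsymbol x)=\|\boldsymbol x\|_2$. For the capacities of [12], the sets $\mathcal P_n$ are nonempty and weakly compact. The functional $I_f$ is the total variation of a vector measure and hence weakly lower semicontinuous. A minimizer $\boldsymbol Q$ therefore exists, and it has a certificate.

Condition (C3) gives $(g_1^+)^2+(g_2^+)^2\le1$ everywhere, and (C1) gives $g_n^+=q_n/\|\boldsymbol q\|_2$ almost everywhere with respect to $Q_1+Q_2$. Put $\pi=g_1^+$, which is an increasing function of a version of $q_1/q_2$. For $0\le t<1$, the set $\{\pi>t\}$ lies in $\{g_2<\sqrt{1-t^2}\}$ and has the same $Q_2$-measure. Consequently,

$$
Q_1(\pi<t)=v_1(\pi<t),\qquad Q_2(\pi>t)=v_2(\pi>t)\qquad\text{for all }t .
$$

This is the existence theorem for least favorable pairs in [12].

### B. Sums of Kullback–Leibler Divergences

Let $I_f(\boldsymbol P)=\sum_{n<N}\alpha_nD_{\mathrm{KL}}(P_N\|P_n)$, with positive weights that sum to one. This functional is minimized over bands in [1].

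**Corollary 2.** *A feasible $\boldsymbol Q$ with finite value is optimal if and only if there are Borel functions $L_n:\Omega\to[0,\infty]$, $n<N$, with $L_n=q_N/q_n$ $Q_n$-almost everywhere, such that for all $t$*

$$
Q_n(L_n>t)=v_n(L_n>t),\qquad Q_N(L<t)=v_N(L<t).
$$

*Here $L=\prod_{n<N}L_n^{\alpha_n}$, which is read as $\infty$ if some factor is infinite.*

*Proof.* Multiplying $Q_n$ by $s$ changes the value $I$ to $I-\alpha_n\log s$ for $n<N$, and to $sI+s\log s$ for $n=N$. Hence (F′) holds.

Write $g_n=-\alpha_nL_n$ for $n<N$. Since $\inf_{x>0}(L_nx-\log x)=1+\log L_n$, condition (C3) says that $L_n\ge0$ and $g_N\le1+\log L$. Given this, (C1) says that $L_n=q_N/q_n$ holds $Q_n$-almost everywhere and that $g_N=1+\log L$ holds $Q_N$-almost everywhere. One may therefore increase $g_N$ to $1+\log L$, after which (C2) is the stated condition. ∎

### C. Minimax Decisions Among Several Hypotheses

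Consider $N$ hypotheses and finitely many actions. Let $r_{nk}(\omega)$ be the bounded Borel cost of action $k$ under hypothesis $n$. A randomized rule $\boldsymbol\delta$ has the conditional costs $\ell_n=\sum_k\delta_kr_{nk}$. For

$$
f(\omega,\boldsymbol x)=-\min_k\sum_nr_{nk}(\omega)x_n,
$$

the smallest value of $\sum_n\int\ell_n\,dP_n$ is $-I_f(\boldsymbol P)$. The solutions of (3) are thus the least favorable distributions.

**Corollary 3.** *A feasible $\boldsymbol Q$ is least favorable if and only if some Borel rule that is optimal for $\boldsymbol Q$ satisfies*

$$
Q_n(\ell_n>t)=v_n(\ell_n>t)\qquad\text{for all }n\text{ and }t .
$$

*Such a rule is minimax.*

*Proof.* For such a rule, $-\boldsymbol\ell$ is a bounded certificate, so $\boldsymbol Q$ is least favorable. Each $Q_n$ maximizes $\int\ell_n\,dP_n$, so the rule and $\boldsymbol Q$ form a saddle point.

Conversely, let $\boldsymbol Q$ be least favorable, with certificate $\boldsymbol g$. By (C3), no $g_n$ takes the value $+\infty$. Fix $\omega$ and let $S=\{n:g_n(\omega)>-\infty\}$. Again by (C3),

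$$
\min_k\sum_{n\in S}(r_{nk}+g_n)x_n\le0\qquad\text{for all }\boldsymbol x\ge\boldsymbol 0.
$$

The minimax theorem for matrix games gives a probability vector $\boldsymbol\delta(\omega)$ with $\ell_n\le-g_n$ for $n\in S$, and hence for all $n$. These vectors form a polytope that depends measurably on $\omega$, so a Borel selection exists [20, Chapter 14].

Now $f(\omega,\boldsymbol q)=\langle\boldsymbol g,\boldsymbol q\rangle\le-\langle\boldsymbol\ell,\boldsymbol q\rangle\le f(\omega,\boldsymbol q)$ almost everywhere. The rule is therefore optimal for $\boldsymbol Q$, and $-\ell_n$ exceeds $g_n$ only on a $Q_n$-null set. ∎

## VII. Conclusion

The threshold conditions for density bands were shown to be a special case of a condition on the sublevel sets of one joint subgradient. Under (F′), this condition characterizes the minimizers for any number of distributions and any dominated 2-alternating capacities. For homogeneous integrands it also does so for regular capacities without a reference measure. Among weakly compact convex sets of densities, it is necessary only for capacity models. Existence of minimizers without compactness and their numerical computation were not addressed.

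## Appendix A: Auxiliary Lemmas

Fix $Q\in\mathcal P(v)$ and put $\Delta=v-Q$. A set $A$ is called *tight* if $\Delta(A)=0$. A measurable function $h:\Omega\to[-\infty,\infty]$ is called tight if all sets $\{h<t\}$, $t\in\mathbb R$, are tight. Thus (C2) says that each $g_n$ is tight for the pair $(v_n,Q_n)$.

**Lemma 1.**

1. *Countable unions and intersections of tight sets are tight. If $\sum_j\Delta(A_j)<\infty$, then $\limsup A_j$ is tight.*
2. *If $T_r$ is tight for each $r$ in a countable set of reals, then $\omega\mapsto\inf\{r:\omega\in T_r\}$ is tight.*
3. *Convex combinations and lower limits of sequences of tight functions are tight.*

*Proof.* The function $\Delta$ is nonnegative, submodular and continuous along increasing sequences. Hence it is countably subadditive and satisfies $\Delta(A\cap B)\le\Delta(A)+\Delta(B)$. For decreasing sets, monotonicity of $v$ gives $\Delta(\bigcap A_j)\le\liminf\Delta(A_j)$. These facts prove the first statement.

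The other statements follow by writing out the sublevel sets. In the second they are $\bigcup_{r<t}T_r$. For the third, with $r,r'$ rational,

$$
\{\liminf h^j<t\}=\bigcup_{r<t}\limsup_j\{h^j<r\}.
$$

For $0<\theta<1$, the set $\{\theta h+(1-\theta)h'<t\}$ is the union of $\{h=-\infty\}$, $\{h'=-\infty\}$ and the sets $\{h<r\}\cap\{h'<r'\}$ with $\theta r+(1-\theta)r'<t$. ∎

**Lemma 2.** *The set $\bar\partial f(\omega,\boldsymbol y)$ is closed under convex combinations. Suppose that $\boldsymbol\gamma^j$ satisfies (4) up to an additive error $\varepsilon_j\to0$, and that $\gamma_n^j$ has a finite limit whenever $y_n>0$. Then the entrywise lower limit $\boldsymbol\gamma$ belongs to $\bar\partial f(\omega,\boldsymbol y)$.*

*Proof.* In both statements it suffices to check (4) at those $\boldsymbol x$ for which no term of the inner product is $-\infty$. For a convex combination, the inequalities can then be averaged. For the lower limit, $x_n-y_n\ge0$ whenever $y_n=0$, so that $\liminf_j\gamma^j_n(x_n-y_n)=\gamma_n(x_n-y_n)$ for every $n$. The claim follows from superadditivity of the lower limit. ∎

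**Lemma 3.** *For a finite measure $\lambda$, put*

$$
\Delta_\lambda(A)=\inf_{B\in\mathcal F}\{\Delta(B)+\lambda(A\triangle B)\}.
$$

*For every real-valued $\lambda$-integrable $h$, there is a $P\in\mathcal P(v)$ with $|P-Q|\le\lambda$ and*

$$
\int h\,d(Q-P)=\int_{\mathbb R}\Delta_\lambda(h<t)\,dt .
$$

*Proof.* A pointwise comparison of indicators gives

$$
\lambda\bigl((A\cup A')\triangle(B\cup B')\bigr)+\lambda\bigl((A\cap A')\triangle(B\cap B')\bigr)\le\lambda(A\triangle B)+\lambda(A'\triangle B').
$$

Hence $\Delta_\lambda$ is submodular. The choices $B=A,\emptyset,\Omega$ give

$$
0\le\Delta_\lambda(A)\le\min\{\Delta(A),\lambda(A),\lambda(A^c)\}. \tag{7}
$$

Consider a finite subalgebra of $\mathcal F$. The sets $\{h<t\}$ that belong to it form a chain. Order its atoms so that each of these sets is the union $S_i$ of the first $i$ atoms, for some $i$. Give the $i$th atom the signed mass $\Delta_\lambda(S_i)-\Delta_\lambda(S_{i-1})$, and call the resulting additive function $D$.

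Then $D=\Delta_\lambda$ on each $S_i$, so $D(\Omega)=0$. If the $i$th atom lies in $A$, submodularity bounds its mass by $\Delta_\lambda(A\cap S_i)-\Delta_\lambda(A\cap S_{i-1})$. Summation gives $D\le\Delta_\lambda$ on the subalgebra. Applying (7) to $A$ and $A^c$ then gives $|D(A)|\le\lambda(A)$.

Extend each such $D$ by zero. Take a cluster point in the compact space $\prod_{A\in\mathcal F}[-\lambda(A),\lambda(A)]$ along the directed set of finite subalgebras. This gives a finitely additive $D\le\Delta_\lambda$ on $\mathcal F$, with equality on $\Omega$ and on all sets $\{h<t\}$. It is countably additive because $|D(A)|\le\lambda(A)$.

The signed measure $P=Q+D$ satisfies $P\le v$ and $P(\Omega)=1$. It is nonnegative, since $P(A)\ge1-v(A^c)\ge0$. Finally, $D(\Omega)=0$ and Fubini's theorem give $-\int h\,dD=\int D(h<t)\,dt$. ∎

## Appendix B: Proof of Theorem 1(a) in Setting D

Let $\boldsymbol Q$ be a minimizer that satisfies (F). A measurable $\boldsymbol g$ with (C1) and (C2) is constructed below. The argument also applies in Setting H, for any fixed finite $\mu$ that dominates $\boldsymbol Q$.

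*Step 1: Approximate multipliers.* Let $\Omega_0$ be a measurable set of full measure on which $f(\omega,\boldsymbol q)$ is finite and (F) holds. On $\Omega_0$ put

$$
\varphi(\omega,\boldsymbol d)=f(\omega,\boldsymbol q(\omega)+\boldsymbol d)-f(\omega,\boldsymbol q(\omega)),
$$

with $f=\infty$ outside the orthant. The conjugate $\varphi^*$ is a nonnegative proper normal integrand, and its domain has a measurable selection $\boldsymbol\gamma^0$ [20, Theorem 14.50 and Corollary 14.6]. Choose sets $E_j\uparrow\Omega_0$ of finite measure, on each of which $\boldsymbol\gamma^0$ and $\varphi^*(\cdot,\boldsymbol\gamma^0)$ are bounded.

Let $\mathcal D_{n,j}$ be the set of functions $d$ with $|d|\le j1_{E_j}$ such that $q_n+d$ is the density of a member of $\mathcal P_n$. It contains $0$, and it is convex, bounded and closed in $L^2(E_j)$, hence weakly compact. Let $\Gamma_j$ be the nonempty convex set of all $\boldsymbol\gamma\in L^2(E_j)^N$ with $\int_{E_j}\varphi^*(\omega,\boldsymbol\gamma)\,d\mu<\infty$.

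For a normal integrand whose integral functional is not identically $+\infty$ on $L^2$, minimization over $L^2$ commutes with integration [20, Theorem 14.60]. Together with $\varphi^{**}=\varphi$ and the optimality of $\boldsymbol Q$, this gives

$$
\sup_{\boldsymbol\gamma\in\Gamma_j}\int_{E_j}\bigl[\langle\boldsymbol\gamma,\boldsymbol d\rangle-\varphi^*(\omega,\boldsymbol\gamma)\bigr]d\mu=\int_{E_j}\varphi(\omega,\boldsymbol d)\,d\mu\ge0
$$

for every $\boldsymbol d\in\prod_n\mathcal D_{n,j}$.

The integral on the left is real-valued, concave in $\boldsymbol\gamma$, and affine and weakly continuous in $\boldsymbol d$, which ranges over a weakly compact convex set. By Fan's minimax theorem [24], the minimum over $\boldsymbol d$ and the supremum over $\boldsymbol\gamma$ can be exchanged. Hence there is a $\boldsymbol\gamma^j\in\Gamma_j$ with

$$
G_j(\boldsymbol\gamma^j):=\int_{E_j}\varphi^*(\omega,\boldsymbol\gamma^j)\,d\mu+\sum_n\max_{d\in\mathcal D_{n,j}}\Bigl(-\int\gamma_n^j\,d\;d\mu\Bigr)\le2^{-j}. \tag{8}
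$$

All $N+1$ terms are nonnegative. Take real-valued versions of the $\boldsymbol\gamma^j$ and extend them by zero. The functional $G_j$ is convex and nondecreasing in $j$, so (8) is preserved under forward convex combinations.

*Step 2: Condition (C1).* Summing (8) over $j$ shows that $\varphi^*(\omega,\boldsymbol\gamma^j(\omega))\to0$ almost everywhere. With $\varepsilon$ as in (F), Fenchel's inequality gives

$$
\varepsilon q_n|\gamma_n^j|\le\max_\pm f(\omega,\boldsymbol q^{n,1\pm\varepsilon})-f(\omega,\boldsymbol q)+\varphi^*(\omega,\boldsymbol\gamma^j).
$$

Thus $M_n=1+\sup_j|\gamma_n^j|$ is finite $Q_n$-almost everywhere, and the vectors $(\gamma_n^j/M_n)_n$ are bounded in $\bigoplus_nL^2(Q_n)$.

After passing to forward convex combinations and then to a subsequence, $\gamma_n^j$ has a finite limit $Q_n$-almost everywhere for each $n$. Since (8) still holds, the error $\varphi^*(\omega,\boldsymbol\gamma^j)$ in (4) still tends to zero almost everywhere. By Lemma 2, $\liminf_j\boldsymbol\gamma^j$ satisfies (C1).

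*Step 3: Condition (C2).* Fix $n$, and put $\Delta=v_n-Q_n$ and $\lambda_j=j\mu(\cdot\cap E_j)$. Lemma 3 and (8) give

$$
\int_{\mathbb R}\Delta_{\lambda_j}(\gamma_n^j<t)\,dt\le2^{-j}.
$$

Hence $\sum_j\Delta_{\lambda_j}(\gamma_n^j<t)<\infty$ for almost every $t$, and in particular on a countable dense set $\mathcal R\subset\mathbb R$. For $t\in\mathcal R$, choose sets $B_j$ with

$$
\sum_j\bigl[\Delta(B_j)+\lambda_j(B_j\triangle\{\gamma_n^j<t\})\bigr]<\infty .
$$

By Lemma 1, $T_t=\limsup B_j$ is tight. By the Borel–Cantelli lemma, it agrees with $\limsup_j\{\gamma_n^j<t\}$ up to a $\mu$-null set. Therefore

$$
g_n(\omega)=\inf\{t\in\mathcal R:\omega\in T_t\}
$$

is tight and equals $\liminf_j\gamma_n^j$ almost everywhere. The function $\boldsymbol g$ satisfies (C1) and (C2). ∎

## Appendix C: A Covering Lemma

The next lemma turns statements that hold almost everywhere for each measure into a statement that holds everywhere. For capacities induced by the marginals of a product space, it is a known consequence of Kellerer's duality theorem [19], whose proof strategy is followed here.

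**Lemma 4.** *Let $w_1,\dots,w_m$ be capacities on a Polish space, each regular or dominated, and let $B$ be a Borel set. Suppose that for every finite measure $\nu$ there are Borel sets $Z_n$ with $w_n(Z_n)=0$ and $\nu(B\setminus\bigcup_nZ_n)=0$. Then there are Borel sets $Z_n$ with $w_n(Z_n)=0$ and $B\subset\bigcup_nZ_n$.*

*Proof.* If some $w_n$ is dominated, take $\nu$ equivalent to its dominating measure and add the uncovered part of $B$ to $Z_n$. Assume from now on that all $w_n$ are regular.

Regard a tuple $h=(h_1,\dots,h_m)$ of bounded Borel functions as one function on $\Omega\times\{1,\dots,m\}$, and put

$$
C(h)=\sum_n\int_0^\infty w_n(h_n>t)\,dt .
$$

The functional $C$ is monotone, vanishes on nonpositive functions, and is continuous along bounded increasing sequences. It is sublinear, by the subadditivity of the Choquet integral for submodular set functions [10], [11]. Submodularity at each level $t$ gives

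$$
C(a\vee b)+C(a\wedge b)\le C(a)+C(b). \tag{9}
$$

Let $\mathcal H$ be the set of bounded, nonnegative and lower semicontinuous tuples. Say that $h\in\mathcal H$ *covers* an arbitrary set $S\subset\Omega$ if $\sum_nh_n\ge1$ on $S$, and let $\kappa(S)$ be the infimum of $C(h)$ over all covers.

*Step 1: $\kappa$ is continuous along increasing sequences.* Let $S_j\uparrow S$ and $L>\sup_j\kappa(S_j)$. Choose covers $h^j\le1$ of $S_j$ with $C(h^j)\le L$. Forward convex combinations have the same properties. Put

$$
\beta=\lim_j\,\inf\{C(a):a\in\operatorname{conv}\{h^j,h^{j+1},\dots\}\}\le L .
$$

After passing to forward convex combinations, $C(h^j)\to\beta$. Given $\eta>0$, convexity of $C$ and the definition of $\beta$ then give $|C-\beta|\le\eta$ on the convex hull $W$ of a sufficiently late tail.

The Mazur–Orlicz theorem [25] states that a sublinear functional has a linear minorant with the same infimum over a given convex set. Hence there is a linear $\Lambda\le C$ with $\Lambda\ge\beta-\eta$ on $W$. It is positive, since $C$ vanishes on nonpositive functions. Thus $\Lambda(a^2)^{1/2}$ is a Hilbert seminorm, and the tail has forward convex combinations that are Cauchy for it.

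After finitely many of them are dropped, the Cauchy–Schwarz inequality gives $\Lambda(|a-b|)\le\eta$ for all $a,b$ in their convex hull $W'\subset W$. Then $C(a\wedge b)\ge\Lambda(b)-\eta\ge\beta-2\eta$, and (9) yields

$$
C(a\vee b)\le C(a)+3\eta\qquad\text{for }a,b\in W'. \tag{10}
$$

Repeat this construction with $\eta_j=2^{-j}\varepsilon$, each time on the sequence last obtained. This gives convex sets $W_1\supset W_2\supset\cdots$ with $W_j\subset\operatorname{conv}\{h^j,h^{j+1},\dots\}$, such that (10) holds on $W_j$ with $\eta=\eta_j$. Pick $a^j\in W_j$ and put $b^j=a^1\vee\dots\vee a^j$. Since $b^j\wedge(a^j\vee a^{j+1})\ge a^j$, inequalities (9) and (10) give

$$
C(b^{j+1})\le C(b^j)+C(a^j\vee a^{j+1})-C(a^j)\le C(b^j)+3\eta_j .
$$

The function $\sup_ja^j$ lies in $\mathcal H$ and covers $S$. Therefore $\kappa(S)\le L+3\varepsilon$, which proves the claim.

*Step 2: $\kappa(K)=0$ for every compact $K\subset B$.* For continuous $u$ on $K$, put

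$$
\chi(u)=\inf\Bigl\{C(h):h\in\mathcal H,\ \sum_nh_n\ge u\text{ on }K\Bigr\}.
$$

This functional is sublinear and vanishes for $u\le0$. The Hahn–Banach and Riesz theorems give a positive measure $\nu$ on $K$ with $\int u\,d\nu\le\chi(u)$ for all $u$ and $\nu(K)=\chi(1)=\kappa(K)$.

Let $K'\subset K$ be compact and $U\supset K'$ open. Take a continuous $u$ with $1_{K'}\le u\le1_U$ and the tuple whose only nonzero entry is $h_n=1_U$. This gives $\nu(K')\le w_n(U)$. Regularity of $w_n$ and inner regularity of $\nu$ now give $\nu\le w_n$ on all Borel sets, for every $n$. The hypothesis of the lemma forces $\nu(B)=0$, so $\kappa(K)=0$.

*Step 3: Conclusion.* If $h$ covers $S$, then $h/(1-\varepsilon)$ covers the open set $\{\sum_nh_n>1-\varepsilon\}\supset S$. Thus $\kappa$ is finite, monotone, continuous along increasing sequences of arbitrary sets, and outer regular. For such a function on a Polish space, Choquet's capacitability theorem [26, Theorem 30.13] states that its value on a Borel set is the supremum of its values on compact subsets. Hence $\kappa(B)=0$.

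Choose covers $h^j$ of $B$ with $C(h^j)\le2^{-j}$. Then $w_n(h_n^j\ge1/m)\le m2^{-j}$. The sets $Z_n=\limsup_j\{h_n^j\ge1/m\}$ are therefore $w_n$-null, and by the pigeonhole principle their union contains $B$. ∎

## Appendix D: Proof of Theorem 1(a) in Setting H

Put $\bar Q=\sum_nQ_n$, and let $\boldsymbol q$ now denote the density vector with respect to $\bar Q$. For a finite measure $\mu\ge\bar Q$, call a measurable $\boldsymbol g$ a *$\mu$-certificate* if it satisfies (C2) and

$$
\boldsymbol g\in\bar\partial f(\omega,\boldsymbol q)\quad\bar Q\text{-a.e.},\qquad\boldsymbol g\in\bar\partial f(\omega,\boldsymbol 0)\quad\mu\text{-a.e.}
$$

By Appendix B and (5), a $\mu$-certificate exists for every such $\mu$.

*Step 1: A consistent choice.* Inserting $\boldsymbol x=\boldsymbol q^{n,1\pm\varepsilon}$ in (4) gives, almost everywhere,

$$
\varepsilon q_n|g_n|\le\max_\pm f(\omega,\boldsymbol q^{n,1\pm\varepsilon})-f(\omega,\boldsymbol q). \tag{11}
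$$

Divide by $\varepsilon q_n$ and take the infimum over rational $\varepsilon\in(0,1)$. By (F), this yields finite measurable functions $M_n\ge1$, independent of $\mu$, such that $|g_n|\le M_n$ holds $Q_n$-almost everywhere for every $\mu$-certificate.

Let $\mathcal G_\mu\subset\bigoplus_nL^2(Q_n)$ be the set of all vectors $(g_n/M_n)_n$ obtained from $\mu$-certificates. It is nonempty and bounded, and it is convex by Lemmas 1 and 2. It is also closed. Indeed, a convergent sequence has a subsequence that converges almost everywhere, and by the same lemmas the lower limit of the corresponding $\mu$-certificates is again one.

Hence each $\mathcal G_\mu$ is weakly compact. Since $\mathcal G_{\mu+\mu'}\subset\mathcal G_\mu\cap\mathcal G_{\mu'}$, all these sets have a common point. Represent it by a $\bar Q$-certificate $\boldsymbol g^*$. For every $\mu$, there is then a $\mu$-certificate $\boldsymbol g^\mu$ with

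$$
g_n^\mu=g_n^*\qquad Q_n\text{-a.e., for all }n. \tag{12}
$$

*Step 2: Residual capacities.* For rational $r$, put $A_{n,r}=\{g_n^*<r\}$ and

$$
w_{n,r}(Z)=v_n(A_{n,r}\cup Z)-v_n(A_{n,r}).
$$

The indices are omitted in the following two observations.

First, $w$ is a capacity with $w\le v$, so it is dominated if $v$ is. It is also regular if $v$ is. To see this, let $K$ be compact. Since $A$ is tight, there is a compact $K'\subset A$ with $v(K')\ge Q(K')\ge v(A)-\varepsilon$. Choose an open $U\supset K\cup K'$ with $v(U)\le v(K\cup K')+\varepsilon$. Submodularity gives

$$
w(U)\le v(U)-v(A\cap U)\le w(K)+2\varepsilon .
$$

Second, the inequalities $v(A)=Q(A)\le Q(A\cup Z)\le v(A\cup Z)$ show that

$$
w(Z)=0\iff A\cup Z\text{ is tight and }Q(Z\setminus A)=0. \tag{13}
$$

By (12), (13) and Lemma 1, the set $\{g_n^\mu<r\}$ is $w_{n,r}$-null for every $\mu$.

*Step 3: Removal of the exceptional sets.* For nonempty $S\subset\{1,\dots,N\}$ and $\boldsymbol t\in\mathbb Q^S$, let $B_{\boldsymbol t}$ be the set of all $\omega$ such that

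$$
f(\omega,\boldsymbol x)<\sum_{n\in S}t_nx_n\quad\text{for some }\boldsymbol x\ge\boldsymbol 0\text{ that vanishes outside }S .
$$

This set is Borel, because infima of normal integrands are measurable [20, Theorem 14.37].

If $\omega\in B_{\boldsymbol t}$ and $\boldsymbol g^\mu(\omega)\in\bar\partial f(\omega,\boldsymbol 0)$, then $g_n^\mu(\omega)<t_n$ for some $n\in S$. The choice $\mu=\nu+\bar Q$ therefore verifies the hypothesis of Lemma 4 for $B_{\boldsymbol t}$ and the capacities $w_{n,t_n}$, $n\in S$. Hence

$$
B_{\boldsymbol t}\subset\bigcup_{n\in S}Z_{n,\boldsymbol t},\qquad w_{n,t_n}(Z_{n,\boldsymbol t})=0 .
$$

Let $T_{n,r}$ be the union of $A_{n,r}$ and the countably many sets $Z_{n,\boldsymbol t}$ with $n\in S$ and $t_n=r$. By (13), it is tight and differs from $A_{n,r}$ by a $Q_n$-null set. Define

$$
g_n(\omega)=\inf\{r\in\mathbb Q:\omega\in T_{n,r}\}.
$$

Then $\boldsymbol g$ satisfies (C2) by Lemma 1, and $g_n=g_n^*$ holds $Q_n$-almost everywhere.

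Suppose that (C3) fails at some $(\omega,\boldsymbol x)$. The support $S$ of $\boldsymbol x$ is then nonempty, and $g_n(\omega)>-\infty$ for $n\in S$. Choose rationals $t_n<g_n(\omega)$ with $\sum_{n\in S}t_nx_n>f(\omega,\boldsymbol x)$. Then $\omega\in B_{\boldsymbol t}$, so $\omega\in T_{n,t_n}$ for some $n\in S$. This gives $g_n(\omega)\le t_n$, a contradiction.

Finally, $\bar Q$-almost everywhere, $g_n=g_n^*$ is finite for every $n$ with $q_n>0$. Hence $\langle\boldsymbol g,\boldsymbol q\rangle=\langle\boldsymbol g^*,\boldsymbol q\rangle=f(\omega,\boldsymbol q)$, and (C1) follows from (5). ∎

## Appendix E: Proofs of Theorem 2, Theorem 1(b) and (c), and Corollary 1

Let $\boldsymbol P$ be feasible with $I_f(\boldsymbol P)<\infty$. In Setting H, let $\mu$ dominate both $\boldsymbol P$ and $\boldsymbol Q$. Conditions (C1) and (C3) give

$$
f(\omega,\boldsymbol p)-f(\omega,\boldsymbol q)\ge\sum_nu_n\quad\text{a.e.},\qquad u_n=g_n(p_n-q_n). \tag{14}
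$$

*Proof of Theorem 2.* It may be assumed that all $e_n$ are finite. Then

$$
\int g_n^-\,dP_n\le\int_{-\infty}^0v_n(g_n<t)\,dt\le e_n+\int g_n^-\,dQ_n<\infty .
$$

Hence $u_n$ has an integrable negative part, and

$$
\int u_n\,d\mu=\int_{\mathbb R}\bigl[Q_n(g_n<t)-P_n(g_n<t)\bigr]dt\ge-e_n. \tag{15}
$$

Integrating (14) completes the proof. ∎

*Tightness for a band.* For the capacity (2), a set $A$ is tight if and only if $q=p''$ almost everywhere on $A$ or $q=p'$ almost everywhere on $A^c$. Thus (6) implies that $g_n$ is tight. Conversely, let $g_n$ be tight and put

$$
c_n=\sup\{t\in\mathbb R:q_n=p_n''\text{ a.e. on }\{g_n<t\}\}.
$$

Then $q_n=p_n''$ almost everywhere on $\{g_n<c_n\}$, and $q_n=p_n'$ almost everywhere on $\{g_n\ge t\}$ for each $t>c_n$. Hence (C2) and (6) are equivalent for bands.

*Proof of Theorem 1(b).* The set $\{g_n=-\infty\}$ is tight and $Q_n$-null, hence $v_n$-null and $P_n$-null. So almost everywhere no $u_n$ equals $-\infty$, and by (14) none equals $+\infty$. In particular, $p_n=q_n=0$ almost everywhere on $\{|g_n|=\infty\}$.

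It suffices to show that each $u_n$ has an integrable negative part and a nonnegative integral. For $g_n\in L^1(Q_n)$, this is the argument for (15) with $e_n=0$. For a band with real $c_n$, (6) gives $u_n\ge c_n(p_n-q_n)$, and the right-hand side has integral zero. For a band with infinite $c_n$, the difference $p_n-q_n$ has constant sign and therefore vanishes almost everywhere. ∎

*Proof of Theorem 1(c).* Inequality (11) follows from (C1) in both settings. Under (F′), it shows that $g_n\in L^1(Q_n)$. The equivalence now follows from parts (a) and (b). ∎

*Proof of Corollary 1.* The equivalence follows from parts (a) and (b) and the description of tightness for bands. Under the additional assumptions, (2) gives $v_n(A)>0$ whenever $\mu(A)>0$. The $v_n$-null sets $\{g_n=-\infty\}$ are therefore $\mu$-null. Inserting $\boldsymbol x=\boldsymbol q+(1,\dots,1)$ in (4) then excludes the value $+\infty$. An infinite $c_n$ would force $q_n=p_n''$ or $q_n=p_n'$ almost everywhere, contrary to $P_n'(\Omega)<1<P_n''(\Omega)$. ∎

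## Appendix F: Proof of Proposition 1

As a supremum of probability measures with $\mu$-densities, $v$ is monotone, continuous along increasing sequences and zero on $\mu$-null sets. Given $h$, let $Q$ and $g$ be as in the hypothesis. By (C1), $g\le h$ almost everywhere, with equality where $q>0$. Hence

$$
v(h<t)\le v(g<t)=Q(g<t)=Q(h<t). \tag{16}
$$

For $h=-1_A-1_B$, both $A\cup B$ and $A\cap B$ are sublevel sets. Thus

$$
v(A\cup B)+v(A\cap B)\le Q(A)+Q(B)\le v(A)+v(B),
$$

and $v$ is a capacity.

If $P\in\mathcal P(v)$, then (16) gives $\int h\,dP\ge\int h\,dQ=\min_{R\in\mathcal P}\int h\,dR$ for every bounded measurable $h$. Since $\mathcal P$ is closed and convex in $L^1(\mu)$, the separation theorem yields $P\in\mathcal P$. The reverse inclusion holds by the definition of $v$. ∎
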